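# On the Confidence Widths Needed by LUCB-Type Algorithms for Fixed Confidence MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide the intervals of an LUCB-type best arm identification algorithm must be, given that only its final answer has to be correct with probability $1-\delta$. We show that under a suitably optimistic sampling rule, the lower half of each interval can be far too short to cover the mean with that probability. For LUCB Greedy it can be shrunk by the factor $\sqrt2-1$, whereas for LUCB no factor below one works for all numbers of arms. We then introduce Capped LUCB, whose sample complexity as $\delta\downarrow0$ is at most $2-2/\sqrt5\approx1.1056$ times the Gaussian information-theoretic lower bound. The factor previously established for LUCB-type algorithms is 4. Finally, we prove that no LUCB-type algorithm improves our worst-case constant by more than $10^{-7}$.

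## 1 Introduction

In fixed confidence best arm identification (BAI), a learner samples the arms of a multi-armed bandit (MAB) until it can name the arm with the highest mean. The learner is *sound* if it errs with probability at most a given $\delta$. The aim is to be sound with as few pulls as possible.

Two designs dominate the literature. Algorithms built on likelihood ratio tests, such as Track & Stop (Garivier and Kaufmann 2016), match the information-theoretic lower bound as $\delta\downarrow0$. Confidence interval based algorithms, such as LUCB (Kalyanakrishnan et al. 2012; Kaufmann and Kalyanakrishnan 2013), keep one interval per arm and stop when one interval lies above all the others. Kejriwal, Karamchandani, and Nair (2025) analysed the second design asymptotically. They showed that LUCB and their variant, LUCB Greedy, are within factors $6\alpha$ and $4\alpha$ of the lower bound, where $\alpha>1$ is a hyperparameter. To our knowledge, these are the best published factors for LUCB-type algorithms.

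The soundness of both algorithms rests on every interval covering its mean with probability $1-\delta$. The BAI problem does not ask for coverage. In this paper, we ask how much of the width is needed for soundness, and how close to the lower bound one gets by removing the rest.

The answer depends on the sampling rule, and it separates LUCB from LUCB Greedy. We identify a property of sampling rules, $\lambda$-*optimism*, under which the lower half-width can be multiplied by $\sqrt{\lambda+1}-\sqrt\lambda$ with no change to the stopping rule. LUCB Greedy has this property with $\lambda=1$. LUCB admits no narrowing that is uniform in the number of arms.

Guided by this, we design Capped LUCB and determine its asymptotic sample complexity exactly. It is within a factor $2-2/\sqrt5$ of the lower bound on every Gaussian instance. Conversely, every sound LUCB-type algorithm with three or more arms and $O(\log(1/\delta))$ sample complexity is matched or beaten, on all Gaussian instances at once, by Capped LUCB with a suitable $\lambda$.

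Several earlier ideas are related to ours.

- For two Gaussian arms sampled in a fixed ratio, Kaufmann, Cappé, and Garivier (2016) reach the optimal constant by controlling the difference of the empirical means. Our difficulty is that with more arms the ratio is not fixed.
- lil'UCB (Jamieson et al. 2014) already extracts evidence from optimistic sampling. It inflates its upper bounds and stops on pull counts.
- LUCB++ (Simchowitz, Jamieson, and Recht 2017) uses different confidence levels on the two sides. Both are valid, and the two widths agree to first order as $\delta\downarrow0$.
- Bandyopadhyay, Juneja, and Agrawal (2024) choose between two candidate arms by the sign of a first-order optimality condition. Our cap uses the same device for a different optimization problem.

Section 2 gives the formulation. Section 3 studies narrowed intervals, Section 4 analyses Capped LUCB, and Section 5 establishes its optimality. Section 6 compares the constants numerically. Complete proofs are in the supplementary material, after the references.

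## 2 Problem Formulation

There are $K\ge2$ arms. Arm $i$ yields i.i.d. 1-subGaussian rewards with mean $\mu_i$, independently of the other arms. We label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put $\Delta_i=\mu_1-\mu_i$ and $L=\log(1/\delta)$.

We write $t$ for the total number of pulls so far, $N_i$ for the number of pulls of arm $i$, and $\hat\mu_i$ for its empirical mean. The stopping time is $t(\delta)$. An algorithm is sound, or $\delta$-PC, if on every instance it returns a wrong arm with probability at most $\delta$.

For almost sure statements, the runs for all $\delta$ share one infinite reward sequence per arm, and any internal randomness. The average of the first $n$ rewards of arm $i$ is $\bar X_{i,n}$.

### 2.1 Lower Bound

A *Gaussian instance* has unit variance Gaussian rewards.

**Theorem 1** (Garivier and Kaufmann 2016). *On a Gaussian instance $\boldsymbol\mu$, every $\delta$-PC algorithm satisfies $\liminf_{\delta\to0}\mathbb E[t(\delta)]/L\ge T^*(\boldsymbol\mu)$, where*
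$$T^*(\boldsymbol\mu)^{-1}=\max_{w}\min_{i\ne1}\frac{\Delta_i^2}{2(1/w_1+1/w_i)}$$
*and $w$ ranges over probability vectors.*

Substituting $p^{-2}=T^*w_1/2$ and $q_i^{-2}=T^*w_i/2$ gives the form that we use:
$$T^*(\boldsymbol\mu)=\min\Big\{2\Big(p^{-2}+\sum_{i\ne1}q_i^{-2}\Big):\ p,q_i>0,\ \ p^2+q_i^2\le\Delta_i^2\ \ \forall i\ne1\Big\}.\tag{1}$$

### 2.2 LUCB-Type Algorithms

Our algorithms keep an interval $[LCB_i,UCB_i]$ for each arm. The *top arm* has the highest empirical mean, and the *challenger* has the highest UCB among the other arms. The stopping test is
$$LCB_{top}\ge UCB_{chl}.\tag{2}$$
In each round, LUCB pulls both of these arms, and LUCB Greedy pulls the one with fewer pulls.

**Definition 1.** Let $a,b>0$. A family of algorithms indexed by $\delta$ is *LUCB-type with shape $(a,b)$* if the following hold almost surely on every instance. Limits are taken along arbitrary sequences $\delta\downarrow0$ and times $t=O(L)$.

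- **(A1)** If $N_i/(2L)\to x\in[0,\infty)$, then $LCB_i\to\mu_i-a/\sqrt x$ and $UCB_i\to\mu_i+b/\sqrt x$, where $1/0=\infty$.
- **(A2)** Apart from $o(L)$ exploratory pulls, each round pulls the top arm, the challenger, or both. The choice may depend on the history in any way that starves no arm, meaning that $\min_iN_i\to\infty$ whenever $t/L$ is bounded away from zero.
- **(A3)** The test (2) is made in every round. At its first success, the algorithm stops and returns the top arm.

Thus the lower and upper half-widths are asymptotically $a$ and $b$ times the usual $\sqrt{2L/N_i}$. No coverage is required. Both algorithms of Kejriwal, Karamchandani, and Nair (2025) have shape $(1,1)$.

## 3 Narrowing the Lower Confidence Bound

### 3.1 Optimistic Sampling Rules

**Definition 2.** Let $\lambda\ge1$. A sampling rule is *$\lambda$-optimistic* if, after one initial pull of each arm, it pulls an arm $i$ only when every $j\neq i$ satisfies
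$$UCB_j\le UCB_i\qquad\text{or}\qquad N_j\ge\lambda N_i.$$

For $r\ge0$, let $a_r=\sqrt{r+1}-\sqrt r$. Let $g(n)=2\sqrt{\log(2n)}$, and let $z>0$ solve $K(2+z^2/2)e^{-z^2/2}=\delta$, so that $z^2\sim2L$. We use $UCB_i=\hat\mu_i+u(N_i)$ and $LCB_i=\hat\mu_i-\ell(N_i)$, where
$$u(n)=\frac{z+g(n)}{\sqrt n},\qquad \ell(n)=\frac{a_\lambda z+g(n)+2\lambda u(n)}{\sqrt n}.\tag{3}$$
The function $u$ is decreasing on the positive integers. By the strong law of large numbers, these intervals satisfy (A1) with shape $(a_\lambda,1)$.

They are not $(1-\delta)$ confidence intervals. After $\lceil L\rceil$ Gaussian samples, the LCB exceeds the mean with probability $\delta^{a_\lambda^2+o(1)}$, and $a_\lambda^2<0.18$.

### 3.2 Heuristic Calculations

Suppose that a suboptimal arm $j$ is returned. Let $p=\sqrt{2L/N_j}$ and $q=\sqrt{2L/N_1}$. The stopping test requires $\hat\mu_j-\hat\mu_1\ge a_\lambda p+q$. At confidence $1-\delta$, noise can produce a difference of only $\sqrt{p^2+q^2}$. Now
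$$\sqrt{p^2+q^2}\le a_\lambda p+q\iff N_j\ge\lambda N_1 .$$
So an error with $N_j\ge\lambda N_1$ is sufficiently unlikely.

If $N_j<\lambda N_1$, the final means and counts need not carry enough evidence, but the history does. When arm 1 was last pulled, optimism forced $UCB_j\le UCB_1$. To win, the empirical mean of arm $j$ must therefore climb above one of its own earlier UCBs. This also has probability about $\delta$.

### 3.3 Formal Results

**Theorem 2.** *Let $\lambda\ge1$ and $\delta\in(0,1)$. Every $\lambda$-optimistic sampling rule, used with the widths (3) and the test (2), is $\delta$-PC.*

LUCB Greedy, run without forced exploration, is 1-optimistic. If it pulls the top arm, that arm has a mean and a width at least those of the challenger, so it has the highest UCB. If it pulls the challenger, only the top arm can have a higher UCB, and the top arm has at least as many pulls.

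**Corollary 2.1.** *LUCB Greedy, with the widths (3) for $\lambda=1$, is $\delta$-PC. These widths have shape $(\sqrt2-1,1)$. Already for $K=2$, it cannot be sound with a shape $(a,1)$ with $a<\sqrt2-1$.*

One might expect the same of LUCB, which terminates with half of its pulls on the best arm. The next result shows that terminal pull fractions do not decide the matter.

**Theorem 3.** *Fix $a\in(0,1)$. Run LUCB without forced exploration, using the widths (3) with $a_\lambda$ replaced by $a$. For every sufficiently large $K$, there are a Gaussian instance and a constant $c<1$ such that the error probability is at least $\delta^c$ for all small $\delta$.*

The reason is that many poor arms make LUCB pull the best arm very often. A close rival that later has a lucky run then needs to overcome little more than its own lower half-width.

## 4 A Capped Variant of LUCB

Raising $\lambda$ narrows the intervals but forces more pulls of the top arm. We now design a $\lambda$-optimistic rule that makes the best use of the narrowed intervals.

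### 4.1 Heuristic Calculations

As observed by Kejriwal, Karamchandani, and Nair (2025), at termination the suboptimal UCBs and the best arm's LCB meet at a common separation point. Write this point as $\mu_1-a_\lambda p$. Then $N_i\approx2Lx_i(p)$, where
$$x_1(p)=p^{-2},\qquad x_i(p)=(\Delta_i-a_\lambda p)^{-2}\quad(i\ne1).$$
Optimism requires $x_1\ge\lambda x_2$, which is the same as $p\le\Delta_2/\sqrt{1+\lambda}$. The best scaling that we can hope for is therefore
$$T_\lambda(\boldsymbol\mu)=\min_{0<p\le\Delta_2/\sqrt{1+\lambda}}\ 2\sum_{i=1}^Kx_i(p).\tag{4}$$

The sum is strictly convex, with derivative $2\big(a_\lambda\sum_{i\ne1}x_i^{3/2}-x_1^{3/2}\big)$. Also, $x_1$ decreases in $p$ while the other $x_i$ increase. Hence the minimizer $p_\lambda$ is the unique root in $(0,\Delta_2/a_\lambda)$ of $x_1=\Phi(x_2,\dots,x_K)$, where
$$\Phi(y)=\max\Big\{\lambda\max_iy_i,\ \Big(a_\lambda\sum_iy_i^{3/2}\Big)^{2/3}\Big\}.\tag{5}$$
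The function $\Phi$ is homogeneous of degree one and does not involve the gaps. An algorithm can therefore apply it directly to the pull counts. Below, $N_{-i}$ is the vector of counts of the arms other than $i$.

> **Algorithm 1: Capped LUCB** (inputs $\delta$ and $\lambda\ge1$)
>
> 1. Pull each arm once. Use the widths (3).
> 2. While $LCB_{top}<UCB_{chl}$:
>    - if $UCB_{top}\ge UCB_{chl}$ and $N_{top}\le\Phi(N_{-top})$, pull the top arm;
>    - otherwise, pull the challenger;
>    - update the intervals, the top arm and the challenger.
> 3. Return the top arm.

### 4.2 Formal Asymptotic Results for Capped LUCB

We first give the almost sure scaling of the stopping time and the pull counts.

**Theorem 4.** *Capped LUCB is $\delta$-PC, and it is LUCB-type with shape $(a_\lambda,1)$. Almost surely,*
$$\lim_{\delta\to0}\frac{t(\delta)}{L}=T_\lambda(\boldsymbol\mu),\qquad\lim_{\delta\to0}\frac{N_i(t(\delta))}{L}=2x_i(p_\lambda)\quad\forall i.$$

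For the expectation we assume distinct means, as do Kejriwal, Karamchandani, and Nair (2025). No forced exploration is needed, and no factor $\alpha$ appears.

**Theorem 5.** *If the means are distinct, Capped LUCB satisfies $\lim_{\delta\to0}\mathbb E[t(\delta)]/L=T_\lambda(\boldsymbol\mu)$.*

Lastly, we compare this constant with the lower bound.

**Corollary 5.1.** *For every $K$ and $\boldsymbol\mu$,*
$$T_\lambda(\boldsymbol\mu)\le\max\Big\{1+a_\lambda^2,\ \frac{(1+\lambda)^2}{4\lambda}\Big\}\,T^*(\boldsymbol\mu).$$
*In particular, the choice $\lambda^*=1+2/\sqrt5$ gives*
$$T_{\lambda^*}(\boldsymbol\mu)\le\Big(2-\frac2{\sqrt5}\Big)T^*(\boldsymbol\mu)<1.1056\,T^*(\boldsymbol\mu).$$

At $\lambda^*$, the lower half-width is asymptotically about $0.325$ times the usual one.

## 5 Optimality Among LUCB-Type Algorithms

Could one do better by narrowing the upper half-width, or by choosing differently between the top arm and the challenger? The following theorem rules out both.

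**Theorem 6.** *Consider a $\delta$-PC LUCB-type algorithm with shape $(a,b)$.*

1. *If $b<1$, then $\mathbb E[t(\delta)]/L\to\infty$ on every Gaussian instance with $\Delta_K>a\Delta_2/(1-b)$.*
2. *If $b\ge1$, there is a $\lambda\ge1$, depending only on $(a,b)$, such that $\liminf_{\delta\to0}\mathbb E[t(\delta)]/L\ge T_\lambda(\boldsymbol\mu)$ on every Gaussian instance.*

Define the best worst-case ratio
$$R_K=\inf\ \sup_{\boldsymbol\mu}\ \limsup_{\delta\to0}\frac{\mathbb E[t(\delta)]}{T^*(\boldsymbol\mu)L}.$$
The infimum is over $\delta$-PC LUCB-type algorithms for $K$ arms, and the supremum is over Gaussian instances with distinct means.

**Corollary 6.1.** *For $K\ge3$, we have $R_K=\inf_{\lambda\ge1}\sup_{\boldsymbol\mu}T_\lambda(\boldsymbol\mu)/T^*(\boldsymbol\mu)$. For $K\ge91$,*
$$2-\frac2{\sqrt5}-10^{-7}<R_K\le2-\frac2{\sqrt5}.$$

**Remark 1.** The $10^{-7}$ comes from rounding: one of the two extremal instances would have $a_{\lambda^*}^{-4}\approx89.7$ suboptimal arms. The lower bounds concern Definition 1 only. They say nothing about other challenger rules, other stopping tests, or widths that are not asymptotically proportional to $N_i^{-1/2}$.

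## 6 Numerical Comparison

The table evaluates the coefficient of $\log(1/\delta)$ when $n$ suboptimal arms share a gap $\Delta$. The LUCB and LUCB Greedy columns evaluate the almost sure bounds of Kejriwal, Karamchandani, and Nair (2025). The middle row is the first instance in their experiments.

| $n$ | $\Delta$ | LUCB | LUCB Greedy | Capped LUCB ($\lambda^*$) | $T^*$ |
|---|---|---|---|---|---|
| 1 | 1 | 16 | 16 | 8.84 | 8 |
| 9 | 0.8 | 100 | 125 | 51.98 | 50 |
| 90 | 1 | 439.9 | 728 | 243.2 | 219.9 |

These entries are values of the asymptotic formulas. We have not optimized the lower order terms in (3), which matter at moderate $\delta$.

# Supplementary Material

## A Concentration Bounds

Since $\sum_ne^{-g(n)^2/2}=\pi^2/24<1/2$, we have
$$\sum_{n\ge1}e^{-(x+g(n))^2/2}\le\tfrac12e^{-x^2/2}\qquad(x\ge0).\tag{6}$$
As in the analysis of lil'UCB, we summarize each arm's noise by one variable:
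$$W_i=\sup_{n\ge1}\big(\sqrt n\,|\bar X_{i,n}-\mu_i|-g(n)\big)^+,\qquad W=\max_iW_i.$$
The Chernoff bound and (6) give $\mathbb P(W_i>x)\le e^{-x^2/2}$. Thus the independent variables $W_i^2/2$ are stochastically dominated by standard exponentials. In particular, $\mathbb E[W^2]<\infty$.

**Lemma 1.** *For every arm $i$, $k\ge1$ and $w>0$,*
$$\mathbb P\big(\exists n\ge k:\ \bar X_{i,n}\ge\bar X_{i,k}+w\big)\le e^{-kw^2/2}.$$

*Proof.* Let $Y_s$ be the centred rewards. Condition on $Y_1,\dots,Y_k$ and put $y=\bar X_{i,k}-\mu_i+w$. The event says that $\sum_{s=k+1}^n(Y_s-y)\ge kw$ for some $n$.

If $y>0$, then $\exp\big(2y\sum_{s=k+1}^n(Y_s-y)\big)$ is a supermartingale started at 1. Ville's inequality bounds the conditional probability by $e^{-2kwy}\le e^{-kwy}$. If $y\le0$, the bound $e^{-kwy}$ is trivial. Finally, $\mathbb E[e^{-kwy}]\le e^{-kw^2+kw^2/2}$. ∎

## B Proof of Theorem 2

Consider three events.

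- **(E1)** $W_1^2+W_j^2<z^2$ for all $j\ne1$.
- **(E2)** $\bar X_{j,n}<\bar X_{j,k}+u(k)$ for all $j\ne1$ and $n\ge k\ge1$.
- **(E3)** $\bar X_{1,m-1}-\bar X_{1,m}\le u(m)/\sqrt{m-1}$ for all $m\ge2$.

By comparison with a sum of two exponentials, (E1) fails with probability at most $(K-1)(1+z^2/2)e^{-z^2/2}$. By Lemma 1 and (6), (E2) fails with probability at most $(K-1)e^{-z^2/2}$. The difference in (E3) is centred and subGaussian with variance proxy $1/(m(m-1))$, so (E3) fails with probability at most $e^{-z^2/2}$. These bounds sum to at most $\delta$.

Suppose that all three events hold and that an arm $j\ne1$ is returned with $N_j=n$ and $N_1=m$. Then
$$\bar X_{j,n}-\bar X_{1,m}\ge\ell(n)+u(m).\tag{7}$$

**Case 1: $n\ge\lambda(m-1)$.** Here
$$\sqrt{n/m}\ge\sqrt\lambda\,(1+\lambda/n)^{-1/2}\ge\sqrt\lambda-\lambda/\sqrt n,$$
using $(1+y)^{-1/2}\ge1-\sqrt y$. As a function of $\sqrt r$, the quantity $a_r$ is decreasing and 1-Lipschitz. Hence $a_{n/m}\le a_\lambda+\lambda/\sqrt n$, and
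$$z\sqrt{\frac1n+\frac1m}=\frac z{\sqrt m}+\frac{z\,a_{n/m}}{\sqrt n}\le\frac z{\sqrt m}+\frac{a_\lambda z+\lambda u(n)}{\sqrt n}.$$
By $\mu_j<\mu_1$, (E1) and Cauchy–Schwarz,
$$\bar X_{j,n}-\bar X_{1,m}<\frac{g(n)}{\sqrt n}+\frac{g(m)}{\sqrt m}+z\sqrt{\frac1n+\frac1m}\le\ell(n)+u(m).$$
This contradicts (7).

**Case 2: $n<\lambda(m-1)$.** Then $m\ge2$. Just before the last pull of arm 1, arm $j$ had some count $k\le n<\lambda(m-1)$. Optimism gives
$$\bar X_{j,k}+u(k)\le\bar X_{1,m-1}+u(m-1).$$
Apply (E2), (E3) and $u(m-1)\le u(m)\sqrt{m/(m-1)}$ to obtain
$$\bar X_{j,n}-\bar X_{1,m}<\frac{1+\sqrt m}{\sqrt{m-1}}\,u(m)\le u(m)+\frac{2u(m)}{\sqrt m}.$$
The last step holds because $\sqrt{m/(m-1)}\,(1+\sqrt m-\sqrt{m-1})$ is decreasing and equals 2 at $m=2$.

Next, $u(m)/\sqrt m\le\lambda u(n)/\sqrt n$. For $m\ge n$ this follows from monotonicity. For $m<n$ it follows from $g(m)\le g(n)$ and $1/m<\lambda/n$. Thus $2u(m)/\sqrt m\le\ell(n)$, which again contradicts (7). ∎

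## C Proof of Theorem 3

**The instance.** Fix $h\in(a,1)$, put $\theta=(h-a)/3$, and choose $0<\varepsilon<\min\{\theta,1-h,1/4\}$. Let
$$D=K^{2/5},\qquad x_-=(D+\varepsilon^{-1/2})^{-2},\qquad x_+=D^{-2}.$$
For all large $K$,
$$(K-2)x_->\theta^{-2},\qquad(K-2)(x_+-x_-)<1/2.\tag{8}$$
Take $\mu_1=0$, $\mu_2=-\varepsilon$, and $\mu_i=-D$ for $i\ge3$. Call the arms $i\ge3$ *poor*.

Let $\mathbb Q$ be the law obtained by adding $h+\varepsilon$ to the rewards of arm 2 with indices in $(2\varepsilon L,2L]$. We show that for each noise path with $W<\infty$, the shifted run returns arm 2 once $\delta$ is small.

Call $x=N_i/(2L)$ the *load* of arm $i$. Put $m_i(x)=\mu_i$, except that $m_2(x)=h-(h+\varepsilon)\varepsilon/x$ for $\varepsilon\le x\le1$. As long as arm 2 has load at most 1, we have, uniformly in the load,
$$\hat\mu_i=m_i(x)+o(1+x^{-1/2}),\qquad UCB_i=m_i(x)+x^{-1/2}+o(1+x^{-1/2}).$$
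Also, $LCB_i\le\mu_i\le0$ for $i\ne2$ once $az>W$.

Continue the sampling regardless of stopping, until the round $\sigma$ in which $N_2$ reaches $\lfloor2L\rfloor$. Up to then $UCB_2>1/2$, so no other arm can be returned. Every round pulls an arm of highest UCB, and an arm with UCB above $1/2$ has bounded load. Thus $\sigma=O(L)$.

If some arm still has $o(L)$ pulls, its UCB has been diverging throughout the run. Each round so far has then pulled an arm with $o(L)$ pulls, so only $o(L)$ rounds have passed. Consequently, after the first $o(L)$ rounds, every $\hat\mu_i$ is within $o(1)$ of $m_i(x)$.

**Before the shift.** Let $s$ be the round in which $N_2$ reaches $\lfloor2\varepsilon L\rfloor$. Arm 1 is the top arm in round $s$ and in all but $o(L)$ earlier rounds. So arm 2 is the challenger in round $s$, and every poor arm then has UCB at most $UCB_2<\varepsilon^{-1/2}$. Each poor arm therefore has load at least $x_--o(1)$.

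All but $o(L)$ of those pulls were paired with a pull of arm 1. By (8), $UCB_1<\theta$ from round $s$ onwards.

**After the shift.** We have $m_2(x)\ge(h-\varepsilon)/2>0$ on $[2\varepsilon,1]$. So arm 2 is the top arm in the $(1-2\varepsilon)2L+O(1)$ rounds during which its load crosses this range. There are more than $L$ such rounds. At the end of round $\sigma$, we have $LCB_2=m_2(1)-a+o(1)>2\theta$.

Suppose that (2) fails at that time. Then some poor arm has UCB above $2\theta$. Its load was no larger earlier, so its UCB was always at least $2\theta-o(1)$. In each of the rounds just counted, the challenger was therefore a poor arm with load below $x_+$. By (8), fewer than $L$ such pulls are possible after round $s$. This is a contradiction, so arm 2 is returned.

**Change of measure.** We have shown that $\mathbb Q(\text{arm 2 is returned})\to1$. Under $\mathbb Q$, the quantity $L^{-1}\log(d\mathbb Q/d\mathbb P)$ converges in probability to $(1-\varepsilon)(h+\varepsilon)^2$. Hence $\mathbb P(\text{arm 2 is returned})\ge\delta^c$ for all small $\delta$, with $c=(h+\varepsilon)^2<1$. ∎

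## D Proofs for Capped LUCB

The sampling rule has two properties.

- **(F1)** If arm $i$ is pulled while $UCB_j>UCB_i$, then $j$ is the top arm, $i$ is the challenger, and $N_j>\Phi(N_{-j})\ge\lambda N_i$.
- **(F2)** The challenger is pulled only when $N_{chl}<N_{top}$. At all times, $N_i\le\Phi(N_{-i})+1$ for every $i$.

Property (F1) is immediate from Algorithm 1. For (F2), a pull of the challenger means that $UCB_{chl}>UCB_{top}$ or that $N_{top}>\lambda N_{chl}$. Either implies $N_{chl}<N_{top}$, the first because $u$ is decreasing. So any arm $i$ is pulled only when $N_i\le\Phi(N_{-i})$, and (F2) follows because $\Phi$ is monotone.

### D.1 Proof of Theorem 4

By (F1), the rule is $\lambda$-optimistic, so Theorem 2 gives soundness.

In Definition 1, only the absence of starvation remains to be checked. If $t=\Theta(L)$, some arm has $\Theta(L)$ pulls, and its UCB was bounded at its last pull. By optimism, every other arm then had a bounded UCB or at least as many pulls. In both cases its count is $\Omega(L)$.

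Now fix a path with $W<\infty$. For small $\delta$ we have $z>W$, so $UCB_1>\mu_1$ throughout. Write $x_i^*=x_i(p_\lambda)$ and $\theta=\mu_1-a_\lambda p_\lambda$. Then
$$\mu_1-\frac{a_\lambda}{\sqrt{x_1^*}}=\theta=\mu_i+\frac1{\sqrt{x_i^*}}\quad(i\ne1),\qquad x_1^*=\Phi(x^*_{-1}).$$

**Upper bound.** Fix $\varepsilon>0$. Suppose that, along a sequence $\delta\downarrow0$, some arm $i\ne1$ is pulled while $N_i\ge2L(x_i^*+\varepsilon)$. Consider the first such pull. By (F2), all counts are then $O(L)$. Pass to a subsequence on which $i$ is fixed and $N_k/(2L)\to y_k$ for every $k$.

By (A1), $\lim UCB_i<\theta<\mu_1$. So (F1) shows that arm 1 is the top arm, arm $i$ is the challenger, and $N_1>\Phi(N_{-1})$. Every $k\ne1$ has $UCB_k\le UCB_i$, which gives $y_k\ge x_k^*$. Therefore $y_1\ge\Phi(x^*_{-1})=x_1^*$, and
$$\lim LCB_1\ge\theta>\lim UCB_i.$$
The algorithm would already have stopped, which is a contradiction.

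Hence the final counts satisfy $\limsup N_i/(2L)\le x_i^*$ for $i\ne1$. By (F2), the same holds for $i=1$.

**Lower bound.** Let $y\le x^*$ be a limit point of the final counts divided by $2L$. Passing to the limit in (2) shows that the returned arm is arm 1 and that, for all $i\ne1$,
$$\theta\ge\mu_1-\frac{a_\lambda}{\sqrt{y_1}}\ge\mu_i+\frac1{\sqrt{y_i}}\ge\theta.$$
Thus $y=x^*$. ∎

### D.2 Proof of Theorem 5

Let $\gamma>0$ be the smallest difference between two means. There are a constant $C=C(\gamma,\lambda)$ and a positive integer $n_0\le C(1+z^2+W^2)$ such that
$$\frac{W+g(n)}{\sqrt n}+u(n)+\ell(n)\le\frac\gamma3\qquad\text{for all }n\ge n_0.$$
Call an arm *settled* once it has $n_0$ pulls. If the top arm and the challenger are both settled, (2) holds. By (F2), a settled arm is therefore pulled only as the top arm. It then has the highest true mean among the settled arms.

Before any arm settles, all counts are at most $n_0$. Divide the rest of the run into at most $K$ phases, according to which settled arm has the highest true mean.

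Put $\phi=\Phi(1,\dots,1)$. Suppose that a phase begins with all counts at most $B$, where $B\ge n_0$. Only one arm can exceed $B$ during the phase, and by (F2) its count is at most $\phi B+1\le(\phi+1)B$. It follows that
$$t(\delta)\le K(\phi+1)^Kn_0.$$
For $\delta\le1/2$, the ratio $t(\delta)/L$ is thus at most a constant times $1+W^2$, which is integrable. Theorem 4 and dominated convergence complete the proof. ∎

### D.3 Proof of Corollary 5.1

Let $(p,q_2,\dots,q_K)$ attain (1), and put $c=\sqrt{1+a_\lambda^2}$. In (4), use the point
$$p'=\min\big\{p/c,\ \Delta_2/\sqrt{1+\lambda}\big\}.$$
Cauchy–Schwarz gives $a_\lambda p+q_i\le c\Delta_i$. Hence $\Delta_i-a_\lambda p'\ge q_i/c$, and so $x_i(p')\le c^2q_i^{-2}$ for every $i\ne1$.

If $p'=p/c$, then also $x_1(p')=c^2p^{-2}$. Otherwise,
$$x_1(p')+x_2(p')=\frac{(1+\lambda)^2}{\lambda\Delta_2^2}\le\frac{(1+\lambda)^2}{4\lambda}\,(p^{-2}+q_2^{-2}),$$
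because $p^{-2}+q_2^{-2}\ge4/(p^2+q_2^2)\ge4/\Delta_2^2$. In both cases, summing over the arms proves the first claim.

At $\lambda^*$ we have $\lambda^*(1+\lambda^*)=(1+3/\sqrt5)^2$, so $a_{\lambda^*}^2=1-2/\sqrt5$. Both terms of the maximum then equal $2-2/\sqrt5$. ∎

## E Proofs of the Lower Bounds

The next lemma locates the terminal state of any sound LUCB-type algorithm. Its first step is a change of measure in the style of Lai and Robbins (1985).

**Lemma 2.** *Run a $\delta$-PC LUCB-type algorithm with shape $(a,b)$ on a Gaussian instance. Let $\delta_k\downarrow0$ satisfy $\sum_ke^{-\sqrt{L_k}}<\infty$, where $L_k=\log(1/\delta_k)$. Almost surely, every finite limit point $y$ of the final counts divided by $2L_k$ has positive entries, and $p=y_1^{-1/2}$ and $q_i=y_i^{-1/2}$ satisfy*
$$p^2+q_i^2\le\Delta_i^2,\qquad ap+bq_i=\Delta_i\qquad(i\ne1).\tag{9}$$

*Proof.* Let $\boldsymbol\mu'$ have rational entries and a unique best arm other than arm 1. Let $\Lambda$ be the log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\mu'$ at termination. Soundness under $\boldsymbol\mu'$ gives
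$$\mathbb P_{\boldsymbol\mu}\big(\text{arm 1 is returned and }\Lambda\le L-\sqrt L\big)\le e^{L-\sqrt L}\delta=e^{-\sqrt L}.$$
Also $\sum_k\delta_k<\infty$. By Borel–Cantelli, almost surely, for each such $\boldsymbol\mu'$ and all large $k$, a run that terminates returns arm 1 and has $\Lambda>L_k-\sqrt{L_k}$.

Along the subsequence defining $y$, the strong law gives $\Lambda/L_k\to\sum_iy_i(\mu_i-\mu_i')^2$. So this sum is at least 1. By continuity,
$$y_1(\mu_1-m)^2+y_i(\mu_i-m)^2\ge1\qquad\text{for all }i\ne1\text{ and }m\in\mathbb R.$$
Taking $m=\mu_1$ and $m=\mu_i$ shows that $y$ is positive. Minimizing over $m$ gives the inequality in (9).

For the equality, fix $i\ne1$ and consider the last round in which arm $i$ is pulled. Its count is then $2Ly_i+o(L)$. Since no arm is starved, arm 1 is the top arm in that round, so arm $i$ is the challenger. Every $j\ne1$ thus has $UCB_j\le UCB_i$, and a count no larger than its final one. By (A1), after passing to a further subsequence,
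$$\mu_j+bq_j\le\mu_i+bq_i.$$
This holds for all $i,j\ne1$, so these numbers have a common value $\theta$.

The final test gives $\mu_1-ap\ge\theta$. The preceding test failed, at counts that differ from the final ones by $o(L)$, which gives $\mu_1-ap\le\theta$. ∎

### E.1 Proof of Theorem 6

Choose a sequence $\delta_k$ that attains the $\liminf$ and is sparse enough for Lemma 2. By that lemma and Fatou's lemma,
$$\liminf_{\delta\to0}\frac{\mathbb E[t(\delta)]}L\ge\inf\Big\{2\Big(p^{-2}+\sum_{i\ne1}q_i^{-2}\Big):\ p,q_i>0\text{ satisfy (9)}\Big\},$$
where $\inf\emptyset=\infty$.

**Part 1.** A solution of (9) has $p\le\Delta_2$ and $q_K\le\Delta_K$, so $\Delta_K\le a\Delta_2+b\Delta_K$. Under the stated condition there is no solution.

**Part 2.** The function $\psi(r)=a+(b-1)\sqrt r-a_r$ is continuous, increasing, and eventually positive. Let $\lambda$ be the smallest $r\ge1$ with $\psi(r)\ge0$.

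Take a solution of (9) and put $r_i=q_i^2/p^2$. Then
$$\frac{\Delta_i-q_i}p=a+(b-1)\sqrt{r_i}\ge a_{r_i}.$$
If $r_i\le\lambda$, the right side is at least $a_\lambda$. If $r_i\ge\lambda$, the middle expression is at least $a_\lambda$, since $\psi(\lambda)\ge0$. In either case,
$$\Delta_i-a_\lambda p\ge q_i\qquad(i\ne1).\tag{10}$$
If $p\le\Delta_2/\sqrt{1+\lambda}$, then $p$ is feasible in (4), and (10) shows that the solution costs at least $T_\lambda(\boldsymbol\mu)$.

Otherwise, $p^2(1+r_2)\le\Delta_2^2$ gives $r_2<\lambda$. Since $\psi(r_2)\ge0$, this forces $\lambda=1$. Use $p'=\Delta_2/\sqrt2<p$ in (4). Then
$$x_1(p')+x_2(p')=4/\Delta_2^2\le p^{-2}+q_2^{-2},$$
and (10) gives $x_i(p')\le q_i^{-2}$ for $i\ge3$. Again the solution costs at least $T_\lambda(\boldsymbol\mu)$. ∎

### E.2 Proof of Corollary 6.1

For $K\ge3$, part 1 of Theorem 6 shows that shapes with $b<1$ have an infinite worst-case ratio. The formula for $R_K$ then follows from part 2 and Theorems 4 and 5. Corollary 5.1 gives $R_K\le\rho$, where $\rho=2-2/\sqrt5$. It remains to bound $\sup_{\boldsymbol\mu}T_\lambda/T^*$ from below for each $\lambda$.

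**Case 1: $\lambda\ge\lambda^*$.** On the feasible set of (4) we have $x_1\ge x_2$, so $x_1+x_2$ is decreasing there. Evaluating at the right endpoint gives
$$T_\lambda\ge\frac{2(1+\lambda)^2}{\lambda\Delta_2^2}.$$
As $\Delta_3,\dots,\Delta_K\to\infty$, we have $T^*\to8/\Delta_2^2$. The supremum is therefore at least $(1+\lambda)^2/(4\lambda)\ge\rho$.

**Case 2: $\lambda\le\lambda^*$.** Write $a=a_{\lambda^*}\le a_\lambda$. Let $n=90$ of the gaps tend to 1, and let any others tend to infinity. Then $T^*\to2(1+\sqrt n)^2$. Dropping the constraint in (4) gives
$$\liminf T_\lambda\ge2\min_{0<M<1}\Big(\frac{a_\lambda^2}{M^2}+\frac n{(1-M)^2}\Big)=2\big(a_\lambda^{2/3}+n^{1/3}\big)^3\ge2\big(a^{2/3}+n^{1/3}\big)^3.$$
With $v=(na^4)^{1/6}$, the supremum is thus at least
$$f(v)=\frac{(a^2+v^2)^3}{(a^2+v^3)^2}.$$
We have $f(1)=1+a^2=\rho$, and for $v\ge1$,
$$(\log f)'(v)=\frac{-6a^2v(v-1)}{(a^2+v^2)(a^2+v^3)}\ge-6a^2(v-1).$$
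Hence $f(v)\ge\rho\,\big(1-3a^2(v-1)^2\big)$.

Here $v^6=162-72\sqrt5\in(1,\,1.00311)$, so $0<v-1<5.2\times10^{-4}$. Since $3a^2\rho<0.351$, we conclude that $f(v)>\rho-9.5\times10^{-8}$. ∎

### E.3 Proof of Corollary 2.1

Soundness follows from Theorem 2, since LUCB Greedy is 1-optimistic.

For the converse, take two Gaussian arms and shape $(a,1)$. LUCB Greedy keeps the two counts within one of each other, and by (A1) it stops after $O(L)$ pulls. If it is sound, Lemma 2 applies with $p=q_2$. This gives $2p^2\le\Delta_2^2=(1+a)^2p^2$, that is, $a\ge\sqrt2-1$. ∎
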